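\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\def\Pb{\mathbf{P}}
\def\Ex{\mathbf{E}}
\def\Var{\mathop{\rm Var}}
\def\sd{\mathop{\rm sd}}
\def\TT{\mathbb{T}}
\def\HH{\mathbb{H}}
\def\dd{{\rm d}}
\def\1{\mathbf{1}}
\def\qed{\hfill$\square$}

\begin{document}
\title{On Fitting Many Change-Points to a Smooth Signal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A smooth increasing signal is observed in white Gaussian noise of small intensity $\varepsilon$. It is fitted, by maximum likelihood, with an increasing step function having $K$ jumps of unknown times and heights. For one jump the error is known to be of order $\varepsilon^{2/3}$, with a non-Gaussian limit. We find the limit law when $\varepsilon^{-1/3}\ll K\ll\varepsilon^{-2/3}$. In this whole range the errors of the change-points are of order $\varepsilon^{1/3}$ and converge jointly to a weighted Brownian bridge. Neither the rate nor the limit depends on $K$, and the variance is explicit up to one absolute constant. If $K$ is chosen by a penalized criterion such as BIC, then it is asymptotically normal.
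\end{abstract}

\section{Introduction}

Suppose that we observe
\begin{equation}\label{obs}
\dd X_t=S(t)\,\dd t+\varepsilon\,\dd W_t,\qquad X_0=0,\quad 0\le t\le T,
\end{equation}
where $W$ is a Wiener process and $\varepsilon\to0$, and that we describe the signal by a step function. If this description is correct, the maximum likelihood estimator (MLE) finds the jumps with an error of order $\varepsilon^2$ \cite{IH}. Chernoyarov, Kutoyants and Trifonov \cite{CKT} asked what happens if the real signal is smooth. For a model with one jump they proved that the pseudo-MLE approaches the Kullback--Leibler minimizer at the rate $\varepsilon^{2/3}$, and that the limit law is Chernoff's. The same is true in regression with unknown levels \cite{BM}. Vanishing misspecification is studied in \cite{SBK}, and cusp-type models in \cite{CDK}.

In these works the number of singularities is fixed. However, a statistician who fits steps to a smooth signal and lets the data choose their number will find more and more of them as the noise decreases. For such fits there are bounds on the error of the fitted function \cite{Boy,LGM,GHZ}. We are interested in the joint limit law of the change-points themselves.

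We consider increasing step functions with $K$ jumps. Let $\hat\vartheta_{\varepsilon,i}$ be the pseudo-MLE of the $i$-th jump time and $\hat\vartheta_i$ its Kullback--Leibler target. We prove that if $K\varepsilon^{1/3}\to\infty$ and $K\varepsilon^{2/3}\to0$, then, as a process in $x=i/K$,
\[
\frac{\hat\vartheta_{\varepsilon,i}-\hat\vartheta_i}{\varepsilon^{1/3}}\Longrightarrow
\frac{\sigma\sqrt L}{S'(t_x)^{2/3}}\,W^0(x).
\]
Here $W^0$ is a Brownian bridge, $t_x=\lim\hat\vartheta_i$, $L$ is an integral of $(S')^{2/3}$, and $\sigma>0$ is an absolute constant. So the rate of \cite{CKT} is replaced by its square root and the limit becomes Gaussian. Each change-point misses its target by a number of steps which tends to infinity.

The exponent has a heuristic explanation. If we move a run of $m$ jumps by about $u\le1/K$ and adjust the levels, the squared distance to $S$ grows by about $u^2/(Km)$, while the noise offers a gain of order $\varepsilon K^{-1}\sqrt{mu}$. Thus $u\asymp m\varepsilon^{2/3}$, which is a whole step when $m\asymp K^{-1}\varepsilon^{-2/3}$. There are $K^2\varepsilon^{2/3}$ such runs. If each of them independently gains or loses a few jumps, the total displacement is $K\varepsilon^{1/3}$ steps of length $1/K$.

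The proof meets two difficulties. First, the optimal gain on one run diverges, and the constant $\sigma$ is determined by the bounded remainder. We show that this remainder converges, using the log-concavity of the law of a maximizer. Second, for a nonlinear signal the runs are not identically distributed, and we have to exclude that this slight inhomogeneity moves many jumps. For this we bound the information on the noise level contained in the isotonic estimator.

The closest limit theorems known to us concern other objects. Groeneboom \cite{Gr} proved the asymptotic normality of the number of vertices of the concave majorant of a Wiener process with parabolic drift, which corresponds to a fit with no restriction on $K$. Gu and Komorowski \cite{GK}, following Brunet \cite{Br}, proved it for the winding number of a polymer on a cylinder at positive temperature. The number of jumps behaves like such a winding number at zero temperature. The variational problem of Section \ref{sG} is a periodic version of the one studied in \cite{OPW,OP,DEP}, and we borrow from these works the use of shifts and of the dyadic decomposition.

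\section{Auxiliary results}

We denote by $C,c$ positive constants which may change from line to line, by $\sd$ the standard deviation, and by $\|\cdot\|_{L_4}$ the norm of a random variable. We use the following known facts, where $Y,Y'$ are centered separable Gaussian fields and $m$ is a non-random function.
\begin{itemize}
\item[(G1)] If $\Ex(Y_s-Y_t)^2\le\Ex(Y'_s-Y'_t)^2$ for all $s,t$, then $\Ex\sup(Y+m)\le\Ex\sup(Y'+m)$.
\item[(G2)] If $\Var Y_t\le v$ for all $t$ and $F=\sup(Y+m)$ is finite, then $\Pb(|F-\Ex F|>x)\le2e^{-x^2/2v}$.
\item[(G3)] $\Ex\sup Y\le C\int_0^\infty\sqrt{{\cal E}(u)}\,\dd u$, where ${\cal E}$ is the metric entropy for the distance $\sd(Y_s-Y_t)$.
\item[(G4)] If a vector $\zeta\in\mathbb R^p$ has a log-concave law with covariance $\Sigma$, then for smooth $f$ we have $\Var f(\zeta)\le C\ln(p+1)\,\Ex\langle\Sigma\nabla f(\zeta),\nabla f(\zeta)\rangle$, with an absolute constant $C$.
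\end{itemize}
The first three are the Sudakov--Fernique, Borell--TIS and Dudley inequalities \cite{AT}. The last is due to Klartag \cite{Kl}. Recall also that Gaussian laws are log-concave, and that log-concavity is preserved by linear maps and weak limits \cite{Bo}.

\subsection{Staircases and partitions}\label{sP}

Let $X$ be a continuous function on a compact interval $\TT$, called the \emph{window}. A \emph{staircase} from $a$ to $b$ with $k$ jumps is a function
\begin{equation}\label{stair}
M(t)=a+\sum_{i=1}^k(h_i-h_{i-1})\1_{\{t\ge\vartheta_i\}},\qquad a=h_0\le\dots\le h_k=b,
\end{equation}
with $\vartheta_1\le\dots\le\vartheta_k$ in $\TT$. The levels divide $[a,b]$ into \emph{cells} with midpoints $y_i=(h_{i-1}+h_i)/2$. Up to a term not depending on $M$,
\[
\int_\TT M\,\dd X-\frac12\int_\TT M^2\dd t=\sum_{i=1}^k(h_i-h_{i-1})(y_i\vartheta_i-X_{\vartheta_i}).
\]
Put $G(y)=\max_{t\in\TT}(yt-X_t)$ and let $\tau(y)$ be a point of maximum. Then $\tau$ is nondecreasing and $G'=\tau$ almost everywhere. For given levels the best times are $\vartheta_i=\tau(y_i)$, and the last sum becomes $\int_a^bG-\sum w(h_{i-1},h_i)$, where
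\begin{equation}\label{w}
w(h,h')=\int_h^{h'}G-(h'-h)\,G\Big(\frac{h+h'}2\Big)
=\frac12\int\min\big\{(y-h)_+^2,(h'-y)_+^2\big\}\,\dd\tau(y).
\end{equation}
Let $\Phi_k(a,b)$ be the least cost $\sum w(h_{i-1},h_i)$ of a partition into $k\ge1$ cells. A partition is \emph{$\mu$-optimal up to $\eta$} if its cost plus $\mu$ times its number of cells is at most $\inf_k(\Phi_k+\mu k)+\eta$. If $\eta=0$, we call it $\mu$-optimal. For $\mu>0$ let $N_\mu(a,b)$ be the largest minimizer of $\Phi_k(a,b)+\mu k$. It is nonincreasing in $\mu$, and comparison with $k=1$ gives
\begin{equation}\label{crude}
N_\mu(a,b)\le1+\frac{(b-a)^2(\tau(b)-\tau(a))}{8\mu}.
\end{equation}

The next lemma rests on the path exchange argument of \cite{AST}.

\begin{lemma}\label{L1}
{\rm(i)} $\Phi_k(a,b)$ is nonincreasing and convex in $k$. Hence a best partition into $k$ cells is $\mu$-optimal for some $\mu\ge0$.

{\rm(ii)} Let $(h_i)$ be a $\mu$-optimal partition with $N_\mu(a,b)$ cells and $y\in[h_{i-1},h_i]$. Then $i-1\le N_\mu(a,y)\le i$ and
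\[
|N_\mu(a,y)+N_\mu(y,b)-N_\mu(a,b)|\le1.
\]

{\rm(iii)} If $(h_i)$ is $\mu$-optimal up to $\eta$, then $(\mu-\mu')\,(i-N_{\mu'}(a,h_i))\le\eta$ for all $i\ge1$ and $\mu'>0$.
\end{lemma}

{\bf Proof.} The function $\min$ is supermodular, so by \eqref{w}
\begin{equation}\label{monge}
w(h,h'')+w(h',h''')\le w(h,h''')+w(h',h''),\qquad h\le h'\le h''\le h'''.
\end{equation}
Take best partitions $(h_i)$ of $[a,b]$ into $k$ cells and $(h'_i)$ of $[a',b']\subset[a,b]$ into $k'\ge k$ cells. For $0\le m\le k'-k$ let $j\in\{1,\dots,k\}$ be the first index with $h'_{j+m}\le h_j$. Then $h_{j-1}\le h'_{j+m-1}\le h'_{j+m}\le h_j$. Exchanging the tails of the partitions at this place and using \eqref{monge}, we get
\[
\Phi_{k+m}(a',b)+\Phi_{k'-m}(a,b')\le\Phi_k(a,b)+\Phi_{k'}(a',b').
\]
For equal intervals, $k'=k+2$ and $m=1$, this is convexity. Monotonicity holds because cells may be empty.

If the intervals have a common endpoint, the choice $m=0$ or $m=k'-k$ gives $\Phi_{k'}(a,b)-\Phi_k(a,b)\le\Phi_{k'}(a',b')-\Phi_k(a',b')$. Therefore $N_\mu$ does not decrease when the interval grows. In (ii) we have $N_\mu(h_i,h_j)=j-i$ for $i<j$, since otherwise we could replace this part of the partition. These two facts give (ii).

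In (iii) put $N'=N_{\mu'}(a,h_i)$. On $[a,h_i]$ we have $\Phi_i+\mu i\le\Phi_{N'}+\mu N'+\eta$ and $\Phi_{N'}+\mu'N'\le\Phi_i+\mu'i$. It remains to add these inequalities. \qed

\subsection{A Gaussian variational problem}\label{sG}

Let $\chi(s)=\frac12-\{s\}$ and $\gamma(u)=\{u\}(1-\{u\})$, where $\{\cdot\}$ is the fractional part. For a white noise $\xi$ on $[0,1]^2$ and a function $f$ on $[0,1]$ put
\[
Y(f)=\iint\chi(s-f(x))\,\xi(\dd s,\dd x).
\]
Then $\Var Y(f)=1/12$ and $\Ex(Y(f)-Y(f'))^2=\int_0^1\gamma(f-f')\,\dd x$. In particular the law of $Y$ is invariant under the shifts $f\mapsto f+f_0$. Note that $\gamma(u+u')\le\gamma(u)+|u'|$.

Let $\HH$ be the Hilbert space of functions on $[0,1]$ with $v(0)=v(1)=0$ and $|v|^2=\int (v')^2<\infty$. Let $J_kv$ be the step function equal to $v(x_i)$ on $(\frac{i-1}k,\frac ik]$, where $x_i=(i-\frac12)/k$. We have $\|J_kv-v\|_1\le|v|/k$. For $k\ge2$ and real $j$ put
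\[
H_{k,j}(v)=\beta\,Y(J_kv-jx)-\tfrac12|v|^2,\qquad F_{k,j}=\max_{v\in\HH}H_{k,j}(v).
\]
The law of $H_{k,j}$ does not depend on $j$, and we omit $j$ when $j=0$. The maximum is attained at a polygon with nodes $x_i$. The constants below are uniform for $\beta$ in a compact subset of $(0,\infty)$.

We start with a slightly more general setting. Let $J$ be a bounded linear map from a separable Hilbert space into the step functions on a fixed finite partition, and let $H(v)=\beta Y(Jv)-\frac12|v|^2$. The field $Y(Jv)$ is stationary, continuous and bounded.

\begin{lemma}\label{L2}
The maximizer $\hat v$ of $H$ is a.s.\ unique and has a log-concave law. If $P$ is the projection on the closed span of an orthonormal family $(e_i)$, then
\begin{equation}\label{dec}
\Ex\sup_v\Big(H(v)+\tfrac14|Pv|^2\Big)\le\Ex\sup_{Pv=0}H(v)+C\sum_i\|Je_i\|_1^{2/3}.
\end{equation}
In particular $\Ex|P\hat v|^2\le C\sum_i\|Je_i\|_1^{2/3}$.
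\end{lemma}

For Chernoff's law the log-concavity was proved, by another method, in \cite{BW}.

{\bf Proof.} All maximizers lie in the finite-dimensional space $V=(\ker J)^\perp$. The convex function $p\mapsto\max_V(H+\langle p,\cdot\rangle)$ is differentiable almost everywhere, so $H+\langle p,\cdot\rangle$ has a unique maximizer for almost all $p$. By stationarity the probability of uniqueness does not depend on $p$. Hence it equals 1.

Let $\Lambda$ be a cubic lattice in $V$, and let $U$ be uniform in its fundamental cube and independent of $Y$. By stationarity the maximizer of $H$ over $U+\Lambda$ has a density proportional to
\[
v\longmapsto\Pb\Big(\beta Y(Ju)-\beta Y(0)\le\langle v,u\rangle+\tfrac12|u|^2\ \text{ for all }u\in\Lambda\Big);
\]
ties have probability zero for almost all $v$. This is a decreasing limit of Gaussian distribution functions evaluated at affine functions of $v$, so it is log-concave. As the mesh tends to zero, this maximizer converges to $\hat v$.

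For \eqref{dec} it suffices to consider $v$ with finitely many nonzero $\langle v,e_i\rangle$. The increments of $Y(Jv)$ are dominated in mean square by those of
\[
Y(J(v-Pv))+\sum_i\|Je_i\|_1^{1/2}\,W_i(\langle v,e_i\rangle),
\]
where the $W_i$ are independent two-sided Wiener processes. We apply (G1) and the scaling identity $\Ex\sup_u(\beta\sqrt r\,W_i(u)-u^2/4)=Cr^{2/3}$. \qed

Let $e_{ml}$, $m\ge0$, $0\le l<2^m$, be the Schauder basis of $\HH$. Thus $e_{ml}$ is the tent of height $2^{-m/2-1}$ on $[l2^{-m},(l+1)2^{-m}]$. For fixed $m$, at most $\min(k,2^m)$ of the numbers $\|J_ke_{ml}\|_1$ are nonzero, and their sum is at most $2^{-m/2}$. By H\"older's inequality
\begin{equation}\label{sch}
\sum_l\|J_ke_{ml}\|_1^{2/3}\le\min(1,k2^{-m})^{1/3}.
\end{equation}
Let $P_m$ be the projection on the $m$-th level and $\|v\|_*^2=\sum_m2^{-m/2}|P_mv|^2$. Then $\|P_mv\|_\infty\le2^{-m/4}\|v\|_*$, and hence $|v(x)-v(x')|\le C\|v\|_*|x-x'|^{1/4}$.

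\begin{lemma}\label{L3}
{\rm(i)} The maximizer of $H_k$ satisfies $\Ex|\hat v_k|^2\le C\ln k$. Moreover, $\Ex\sup(H_k+\frac1{16}\|v\|_*^2)\le\Ex F_k+C$.

{\rm(ii)} $|\Ex F_{k+1}-\Ex F_k|\le Ck^{-1/3}$.

{\rm(iii)} $F_k-\Ex F_k$ converges in mean square as $k\to\infty$.

{\rm(iv)} For every $q$, $\liminf_k\Ex(F_{k,0}-F_{k,-1}-q)_+>0$.
\end{lemma}

{\bf Proof.} (i) Lemma \ref{L2} for the whole basis and \eqref{sch} give the first bound, and also $0\le\Ex F_k\le C\ln k$. For the second bound, average \eqref{dec} for $P=P_m$ with weights proportional to $2^{-m/2}$.

(ii) We can write $Y(J_kv)=k^{-1/2}\sum_{i\le k}b_i(v(x_i))$ with i.i.d.\ centered processes $b_i$ whose law does not depend on $k$. Use the same $b_i$ for $k+1$, compress $\hat v_k$ to $[0,\varkappa]$, where $\varkappa=k/(k+1)$, and extend it by zero. This gives $\Ex F_{k+1}\ge\Ex F_k-Ck^{-1}\ln k$.

Conversely, put $u_1=v(\varkappa)$, $u_2=v(\frac{1+\varkappa}2)$ and $\bar v(x)=v(\varkappa x)-xu_1$. Then $|v|^2\ge|\bar v|^2+\frac k2(u_1^2+u_2^2)$, and the increments of $Y(J_{k+1}v)$ are dominated by those of $Y(J_k\bar v)+W_1(u_1)+W_2(u_2)$. By (G1), $\Ex F_{k+1}\le\Ex F_k+Ck^{-1/3}$.

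(iii) Let $k\le k'\le2k$. For $0\le\alpha\le\pi/2$ define on $\HH\oplus\HH$
\[
J(v_0,v_1)=\cos\alpha\,J_kv_0+\sin\alpha\,J_{k'}v_1 .
\]
Let $F(\alpha)$ and $(\hat v_0,\hat v_1)$ be the maximum and the maximizer of the corresponding $H$. The function $F(\alpha)$ is continuous a.s.\ and in mean square, with $F(0)=F_k$ and $F(\pi/2)=F_{k'}$. Inside the interval
\[
F(\alpha)=\max_{u_0,u_1}\Big[\beta Y(J_ku_0+J_{k'}u_1)-\frac{|u_0|^2}{2\cos^2\alpha}-\frac{|u_1|^2}{2\sin^2\alpha}\Big].
\]
So $F$ is locally Lipschitz there, and for almost all $\alpha$
\[
F'(\alpha)=\cot\alpha\,|\hat v_1|^2-\tan\alpha\,|\hat v_0|^2=\frac{\langle\zeta_-,\zeta_+\rangle}{\sin\alpha\cos\alpha},
\qquad\zeta_\pm=\cos\alpha\,\hat v_1\pm\sin\alpha\,\hat v_0 .
\]
Let $\Sigma_\pm$ be the second moment operators of $\zeta_\pm$. As in (i), ${\rm tr}\,\Sigma_+\le C\ln k$. For a unit vector $e\in\HH$, $\langle\zeta_-,e\rangle$ is the coordinate of the maximizer along the unit vector $(-\sin\alpha\,e,\cos\alpha\,e)$. The image of this vector under $J$ is $\sin\alpha\cos\alpha\,(J_{k'}-J_k)e$. By Lemma \ref{L2},
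\[
\|\Sigma_-\|\le C\,(\sin\alpha\cos\alpha/k)^{2/3}.
\]
The vector $(\zeta_-,\zeta_+)$ is log-concave, lies in a space of dimension at most $3k$, and has covariance at most $2\,{\rm diag}(\Sigma_-,\Sigma_+)$. By (G4),
\[
\Var\langle\zeta_-,\zeta_+\rangle\le C\ln k\;{\rm tr}(\Sigma_-\Sigma_+)\le C\,(\sin\alpha\cos\alpha/k)^{2/3}\ln^2k .
\]
Since $(\sin\alpha\cos\alpha)^{-2/3}$ is integrable, $\sd(F_{k'}-F_k)\le Ck^{-1/3}\ln k$. Summing over successive doublings, we see that $F_k-\Ex F_k$ is a Cauchy sequence.

(iv) Let $A$ be large, and add the drift $2A\beta^{-1}\chi(s)$ to $\xi$. This adds $A/6-A\int\gamma(f)$ to $\beta Y(f)$. We ignore the constant $A/6$ and estimate the means of the two new maxima.

For $j=0$ we use the maximizer $v$ of $H_k$ under the constraints $P_0v=\dots=P_{m-1}v=0$, where $m=\lceil4\log_2A\rceil$. By \eqref{dec} and \eqref{sch}, $\Ex H_k(v)\ge\Ex F_k-Cm$. Hence $\Ex\|v\|_*^2\le Cm$ by (i). Since $\int\gamma(J_kv)\le\|v\|_\infty\le C2^{-m/4}\|v\|_*$, the new maximum has mean at least $\Ex F_k-C\ln A$.

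For $j=-1$ the function $v(x)+x$ goes from 0 to 1. If $\|v\|_*\le A^{1/6}$, it stays in $[\frac13,\frac23]$ on an interval of length $cA^{-2/3}$. So for large $k$ and all $v$
\[
A\int\gamma(J_kv+x)\,\dd x+\tfrac1{16}\|v\|_*^2\ge cA^{1/3}.
\]
By (i) the new maximum has mean at most $\Ex F_k+C-cA^{1/3}$.

By (G2) we can fix $A$ so that, with the drift, $F_{k,0}-F_{k,-1}>q+1$ has probability at least $1/2$ for large $k$. By the Cameron--Martin formula and the Cauchy--Schwarz inequality, its probability without the drift is at least $\frac14e^{-CA^2}$. \qed

\section{Main results}

The \emph{real model} is \eqref{obs}. In the \emph{theoretical model} the signal is a staircase \eqref{stair} on $[0,T]$ with $K$ jumps. The end levels $a,b$ are chosen by the statistician, and the times $\vartheta_i$ and the other levels $h_i$ are unknown. The case $K=1$, $S(t)=t-\vartheta_0$, $b=-a=1$ is Example 1 of \cite{CKT}. The pseudo-likelihood ratio is
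\[
V(M,X^T)=\exp\Big\{\frac1{\varepsilon^2}\int_0^TM\,\dd X_t-\frac1{2\varepsilon^2}\int_0^TM^2\,\dd t\Big\}.
\]
We denote by $\hat\vartheta_{\varepsilon,1}\le\dots\le\hat\vartheta_{\varepsilon,K}$ the jump times of any measurable maximizer of $V$. We denote by $\hat\vartheta_1\le\dots\le\hat\vartheta_K$ those of a minimizer of the Kullback--Leibler distance, that is, of $\|M-S\|_2$.

{\it Conditions ${\cal S}$.}
\begin{enumerate}
\item {\it The function $S$ has three continuous derivatives, and $S'>0$ on $[0,T]$.}
\item $S(0)\le a<b\le S(T)$.
\end{enumerate}

Put
\[
\psi(t)=\int_{S^{-1}(a)}^tS'(s)^{2/3}\,\dd s,\qquad L=\psi(S^{-1}(b)),\qquad t_x=\psi^{-1}(Lx),
\]
and $i(x)=\min(K,\lfloor Kx\rfloor+1)$. The density $(S')^{2/3}$ is the classical one of optimal quantization \cite{PD}. Processes converge in the Skorokhod space on $[0,1]$; all the limits are continuous.

\begin{theorem}\label{T1}
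There is an absolute constant $\sigma\in(0,\infty)$ with the following property. Let the conditions ${\cal S}$ hold, and let $K=K_\varepsilon$ satisfy $K\varepsilon^{1/3}\to\infty$ and $K\varepsilon^{2/3}\to0$. Then
\[
\Big(\frac{\hat\vartheta_{\varepsilon,i(x)}-\hat\vartheta_{i(x)}}{\varepsilon^{1/3}}\Big)_{0\le x\le1}
\Longrightarrow\Big(\frac{\sigma\sqrt L}{S'(t_x)^{2/3}}\,W^0(x)\Big)_{0\le x\le1},
\]
where $W^0$ is a standard Brownian bridge. The same holds with $t_x$ in place of $\hat\vartheta_{i(x)}$.
\end{theorem}

Now let the number of jumps be unknown too. Let $\hat K_\varepsilon$ be obtained by maximizing $\ln V(M,X^T)-\mu K$ over $K$ and $M$. Criteria of BIC type correspond to $\mu\asymp\ln(1/\varepsilon)$.

\begin{theorem}\label{T2}
There is a function $\rho(\mu)=(12\mu)^{-1/3}(1+O(\mu^{-1/3}))$, not depending on the signal, with the following property. Let the conditions ${\cal S}$ hold, and let $\mu\to\infty$ and $\mu\varepsilon\to0$. Then, with the same $\sigma$,
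\[
\varepsilon^{-1/3}\Big(\frac{\varepsilon^{2/3}\hat K_\varepsilon}{L\rho(\mu)}-1\Big)\Longrightarrow{\cal N}\Big(0,\frac{\sigma^2}L\Big).
\]
\end{theorem}

We first study the \emph{linear model} $X_z=z^2/2+W_z$, $z\in\mathbb R$, with a large penalty $\mu$. We write
\[
d=(12\mu)^{1/3},
\]
which is the optimal cell length in the absence of noise. We denote by $N^\circ_\mu(s,t)$ the number $N_\mu(s,t)$ computed with the window $[s,t]$. It depends only on the increments of $W$ on $[s,t]$, and for given $\mu$ its law depends only on $t-s$.

\subsection{Linear signal on a short interval}

Here the window and the range of levels are both $[0,nd]$, where $n$ is real, $n/d$ stays in a compact subset of $(0,\infty)$, and $d$ is large. Constants may depend on this compact set.

We measure times and levels in units of $d$ and multiply the penalized log-likelihood by $4n/d^3$. Up to a term not depending on the staircase, it becomes $Z-D$, where, with a new Wiener process,
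\[
Z(M)=\frac{4n}{d^{3/2}}\int_0^n(M(s)-s)\,\dd W_s,\qquad
D(M)=2n\int_0^n(M(s)-s)^2\dd s+\frac{nk}3-\frac{n^2}2 .
\]
Let $\Gamma_k$ be the maximum of $Z-D$ over the staircases with $k$ jumps. Let $N=N^\circ_\mu(0,nd)$, which is the largest maximizer of $\Gamma_k$.

\begin{proposition}\label{P1}
{\rm(a)} The levels of an optimal staircase with $N$ jumps satisfy $\big\|\max_{i\le N}|h_i-i|\big\|_{L_4}\le C$.

Let now $R>0$ be fixed, $n=\lfloor Rd\rfloor$ and $d\to\infty$. Then:

{\rm(b)} for every integer $q$, $\liminf\Pb(N>n+q)>0$;

{\rm(c)} for every $1$-Lipschitz function $\phi$, the mean of $\max_k(\Gamma_k+\phi(k-n))-\max_k\Gamma_k$ converges.
\end{proposition}

The proof needs two lemmas. With $l_i=h_i-h_{i-1}$, direct integration gives $\int_0^n(M-s)^2\dd s=\sum[l_i^3/12+l_i(\vartheta_i-y_i)^2]$. Therefore
\begin{equation}\label{D}
D=\frac{n(n+2k)(k-n)^2}{6k^2}+\frac n6\sum_i\Big(l_i-\frac nk\Big)^2\Big(l_i+\frac{2n}k\Big)+2n\sum_il_i(\vartheta_i-y_i)^2 .
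\end{equation}
We describe a staircase by $k$ and by the polygon $v\in\HH$, with nodes at the multiples of $1/(2k)$, defined by
\[
h_i=\frac nk\big(i+v(i/k)\big),\qquad\vartheta_i=\frac nk\big(i-\tfrac12+v(x_i)\big).
\]
Suppose that $r\le n^{1/3}$ and that either $D\le r^2$ or $|v|^2+(k-n)^2\le r^2$. Then the increments of $v$ between neighbouring nodes are $O(r/\sqrt n)$, and \eqref{D} gives
\begin{equation}\label{Dq}
D=\tfrac12\big(|v|^2+(k-n)^2\big)\big(1+O(r/\sqrt n)\big).
\end{equation}

\begin{lemma}\label{L4}
Let $\Xi=\sup(|Z|-D/4)$, the supremum being over all $k$ and all staircases. Then $\Pb(\Xi>x)\le Ce^{-cx}$ for $x\ge\ln^{3/2}n$.
\end{lemma}

{\bf Proof.} Put $Z_r=\sup\{|Z|:D\le r^2\}$, where $r^2\ge\ln^{3/2}n$.

Let $r\le n^{1/3}$. Then $|M(s)-s|\le1$, $|v|\le Cr$, and there are at most $Cr$ values of $k$. Two staircases with the same $k$ satisfy $\|M-M'\|_2^2\le2\|M-M'\|_1\le Cn\|v-v'\|_\infty$. The $u$-entropy of the unit ball of $\HH$ in the uniform norm is at most $C/u$ \cite{BS}. For our polygons it is also at most $Cn\ln(3/u)$. So (G3) gives $\Ex Z_r\le C\sqrt r\ln n$.

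Let $r>n^{1/3}$. Then $k\le\bar k=C(n+r^2/n)$ and $\Var Z\le C\bar k/n$. Discretizing the $2k$ parameters, we bound the $u$-entropy by $C\bar k\ln(Cn/u)$. Hence $\Ex Z_r\le C\bar k\sqrt{n^{-1}\ln n}$.

In both cases $\Ex Z_r=o(r^2)$ uniformly in $r$, and $\Var Z\le C(1+r^2/n^2)$. By (G2), $\Pb(Z_r>r^2/8)\le Ce^{-cr^2}$. It remains to sum over $r^2=2^mx$, $m\ge0$. \qed

Let ${\cal A}$ be the set of staircases with $|k-n|\le2\ln n$ and $|v|\le2\ln n$. It contains all those with $D\le\ln^2n$. In the definition of $H_{k,j}$ we take any $\beta=4(n/d)^{3/2}+O(1/n)$.

\begin{lemma}\label{L5}
Uniformly over nonempty ${\cal B}\subset{\cal A}$ and bounded non-random functions $m$,
\[
\Ex\sup_{\cal B}(Z-D+m)=\Ex\sup_{\cal B}\Big(H_{k,k-n}(v)-\tfrac12(k-n)^2+m\Big)+o(1).
\]
\end{lemma}

{\bf Proof.} By \eqref{Dq} the deterministic parts differ by $o(1)$. We compare the variances of the increments. Put $\delta=n^{-1/2}\ln^2n$, $\varphi(x)=v(x)-(k-n)x$ and $f=J_kv-(k-n)x$.

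For $s$ at a bounded distance from $\vartheta_i$ we have $|s/n-x_i|\le Cn^{-1}\ln n$, and so $\vartheta_i=i-\frac12+\varphi(s/n)+O(\delta)$. Hence on each unit interval $[p,p+1]$, outside a set of measure $O(\delta)$,
\[
M(s)-s=\chi\big(s-\tfrac12-\varphi(p/n)\big)+O(\delta).
\]
Therefore any two staircases in ${\cal A}$ satisfy
\begin{equation}\label{far}
n^{-1}\|M-M'\|_2^2=\int_0^1\gamma(f-f')\,\dd x+O(\delta).
\end{equation}

For $k=k'$ we need a better error term. Let $u=v-v'$ and $u_p=|u(p/2k)|$. If $\|u\|_\infty>1/4$, then $\|u\|_1\ge c/\ln^2n$, because $|u|\le4\ln n$. So the error in \eqref{far} is $O(\delta\ln^2n)\|u\|_1$.

Let $\|u\|_\infty\le1/4$. Between $\vartheta_i$ and $\vartheta'_i$, on a length $\frac nku_{2i-1}$, we have $|M-M'|=1-u_{2i-1}+O(\delta)$. On the common part of the $i$-th steps we have $|M-M'|=\frac nku_{2i}$. For $0<i<k$ this part has length $1-u_{2i}+O(\delta)$, and $u_0=u_{2k}=0$. Since $u_{2i}=u_{2i-1}+O(\delta)$ and $x(1-x)^2+x^2(1-x)=x(1-x)$, the error in \eqref{far} is $O(\delta)\|u\|_1$.

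Thus the error is at most $n^{-1/3}\|v-v'\|_1$ if $k=k'$, and at most $n^{-1/3}$ otherwise. Let $Y'(k,v)$ be a standard normal variable plus the integral of a planar white noise over the region between 0 and the graph of $v$, all these being independent for different $k$. Its increments have variance $\|v-v'\|_1$ if $k=k'$, and at least 2 otherwise. The entropy bound of Lemma \ref{L4} gives $\Ex\sup_{\cal A}|Y'|\le C\ln^3n$. The increments of each of the fields $Z$ and $\beta Y(f)$ are dominated by those of the other one plus an independent copy of $Cn^{-1/6}Y'$. We apply (G1) twice. \qed

{\bf Proof of Proposition \ref{P1}.} By \eqref{D}, $|k-n|\le C+D/2$. Comparison with the staircase $k=\lfloor n\rfloor$, $v=0$ shows that every maximizer of $Z-D+\phi(k-n)$ has $D\le8\Xi+C$. The same holds for the maximizers with $k-n$ fixed. So these maximizers lie in ${\cal A}$ unless $\Xi\ge c\ln^2n$. On the latter event the variables in (a) and (c) are at most $C(n+\Xi)$, and by Lemma \ref{L4} it is negligible. We may therefore replace $\Gamma_k$ by the maximum $\Gamma'_k$ restricted to ${\cal A}$.

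In the Gaussian problem the restriction $|v|\le2\ln n$ changes $F_{k,j}$ only with probability $O(1/\ln n)$, by Lemma \ref{L3}(i). The change has bounded variance by (G2), so its mean tends to zero.

(a) Let $\Gamma^*_k$ be the maximum of $Z-D+\frac1{16}\|v\|_*^2$ over the staircases in ${\cal A}$ with $k$ jumps, and put $U_k=\Gamma^*_k-\Gamma'_{\lfloor n\rfloor}$. By Lemmas \ref{L5} and \ref{L3}(i),(ii), $\Ex U_k\le C-(k-n)^2/4$. Suppose that the optimal staircase is $(k,v)$ and that $(k-n)^2+\|v\|_*^2>x$. Then $U_k\ge\|v\|_*^2/16$, and so
\[
U_k-\Ex U_k\ge x/16+(k-n)^2/8-C .
\]
By (G2) and summation over $k$, this has probability at most $Ce^{-cx^2}$. Since $|h_i-i|\le|k-n|+C\|v\|_*$, we get (a).

(b) In the rest of the proof $\beta=4R^{3/2}$. Put $k=n+q$. Writing $(\Gamma'_{k+1}-\Gamma'_k)_+=\max(\Gamma'_{k+1},\Gamma'_k)-\Gamma'_k$, we get from Lemma \ref{L5}, Lemma \ref{L3}(ii),(iii) and shift invariance
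\[
\Ex(\Gamma'_{k+1}-\Gamma'_k)_+=\Ex\big(F_{k,0}-F_{k,-1}-q-\tfrac12\big)_++o(1).
\]
This stays away from zero by Lemma \ref{L3}(iv), while $\Gamma'_{k+1}-\Gamma'_k$ has a bounded second moment. So $\liminf\Pb(\Gamma_{k+1}>\Gamma_k)>0$. On this event $N>k$, by Lemma \ref{L1}(i).

(c) By Lemma \ref{L5} it suffices to prove the convergence of
\[
\Ex\max_{|j|\le2\ln n}\big(F_{n+j,j}-\Ex F_n-j^2/2+\phi(j)\big),
\]
with the maxima $F$ restricted to $|v|\le2\ln n$. By Lemma \ref{L3}(ii) and (G2), the terms with $|j|>j_0$ contribute arbitrarily little for large $j_0$, uniformly in $n$. Each remaining term converges in mean by Lemma \ref{L3}(ii),(iii), applied to the field $Y(\cdot-jx)$. \qed

\subsection{Linear signal on a long interval}

In this subsection the constants are absolute and $\mu$ is large enough. Put
\[
\Omega(z)=1+\sup_u\frac{|W_u-W_z|}{(1+|u-z|)^{2/3}} .
\]
This process is stationary, has all moments, and satisfies $\Omega(z')\le C\Omega(z)$ for $|z'-z|\le1$. For any window containing $y$ we have $\frac12(\tau(y)-y)^2\le|W_{\tau(y)}-W_y|$. Therefore, for all $z$,
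\begin{equation}\label{tau}
|\tau(y)-y|\le C\,\Omega(z)\,(1+|y-z|)^{1/2}.
\end{equation}
Take any window $\TT\supset[s,t]$. By \eqref{tau}, $\tau(y)\in[s,t]$ whenever $s+C\Omega(s)^2\le y\le t-C\Omega(t)^2$. For these $y$ the windows $\TT$ and $[s,t]$ give the same function $G$. Using Lemma \ref{L1}(ii), and \eqref{crude} and \eqref{tau} on the rest of $[s,t]$, we obtain
\begin{equation}\label{win}
|N_\mu(s,t)-N^\circ_\mu(s,t)|\le C+C\mu^{-1}\big(\Omega(s)^6+\Omega(t)^6\big).
\end{equation}

\begin{lemma}\label{L6}
There are numbers $\rho(\mu)=d^{-1}+O(d^{-2})$ and $\sigma(\mu)\in[c,C]$ such that, for $t\ge d^2/2$ and $N=N^\circ_\mu(0,t)$,
\[
|\Ex N-\rho(\mu)t|\le C,\qquad\Big|\sd N-\sigma(\mu)\frac{\sqrt t}d\Big|\le C,\qquad\|N-\rho(\mu)t\|_{L_4}\le C\frac{\sqrt t}d .
\]
Moreover, $d\,(N-\rho(\mu)t)/(\sigma(\mu)\sqrt t)\Longrightarrow{\cal N}(0,1)$ as $t/d^2\to\infty$, uniformly in $\mu$.
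\end{lemma}

{\bf Proof.} The defect $N^\circ_\mu(s,u)-N^\circ_\mu(s,t)-N^\circ_\mu(t,u)$ depends only on the increments of $W$ on $[s,u]$. By Lemma \ref{L1}(ii) and \eqref{win} it is bounded in $L_4$. Cut $[0,qt]$ into $q$ equal parts by successive, nearly even, bisections. The $m$-th generation has at most $2^m$ defects, and they are independent. Hence
\begin{equation}\label{sum}
N^\circ_\mu(0,qt)=N_1+\dots+N_q+\Delta,\qquad|\Ex\Delta|\le Cq,\quad\|\Delta-\Ex\Delta\|_{L_4}\le C\sqrt q,
\end{equation}
where $N_i=N_\mu^\circ((i-1)t,it)$ are i.i.d.

Fix $t$ and let $q\to\infty$. By \eqref{crude} a remainder interval shorter than $t$ contributes a bounded amount. So all limit points of $\Ex N^\circ_\mu(0,u)/u$, as $u\to\infty$, are within $C/t$ of $\Ex N_1/t$. In the same way, those of $\sd N^\circ_\mu(0,u)/\sqrt u$ are within $C/\sqrt t$ of $\sd N_1/\sqrt t$. Thus both limits exist. We call them $\rho(\mu)$ and $\sigma(\mu)/d$, and the first two bounds follow.

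Proposition \ref{P1}(a) gives $\|N^\circ_\mu(0,t)-t/d\|_{L_4}\le C$ for $d^2/2\le t\le d^2$. This yields the expansion of $\rho$, the bound $\sigma(\mu)\le C$ and, through \eqref{sum}, the third bound.

For the lower bound take $n=\lfloor d\rfloor$ and $t=nd$. Let $\eta_i$ be the conditional mean of $N^\circ_\mu(0,qt)$ given the increments of $W$ on the $i$-th part. By independence, $\Var N^\circ_\mu(0,qt)\ge\sum\Var\eta_i$. Cutting at the two ends of this part and using \eqref{win}, we get
\[
|\eta_i-N_i-a_i|\le C_0+\eta_i',\qquad\|\eta_i'\|_{L_4}\le C/\mu,
\]
with non-random $a_i$ and an absolute $C_0$. By Proposition \ref{P1}(a),(b) there is $q_0$ such that $\Pb(N_i\le n+q_0)\ge\frac12$ and $\Pb(N_i\ge n+q_0+2C_0+3)\ge c$. So $\Var\eta_i\ge c$ for large $\mu$, and $\sigma(\mu)\ge c$.

Finally, cut $[0,t]$ into $\lfloor\sqrt t/d\rfloor$ parts. The normal limit follows from \eqref{sum}, the three bounds and Lyapunov's theorem. \qed

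The next lemma limits the response of the number of jumps to a small change of the penalty.

\begin{lemma}\label{L7}
The nonincreasing function $\rho$ is locally Lipschitz, and $|\rho'(\mu)|\le Cd^{-4}$ almost everywhere.
\end{lemma}

{\bf Proof.} Consider $X_z=z^2/2+\lambda W_z$ with the window $[0,t]$, $t\ge1$. Let $Q_\lambda$ be the law of $(\tau(y),\,0\le y\le t)$ in $L_1[0,t]$, and put $\theta=t^{-1/2}$. We claim that the total variation distance between $Q_{e^\theta}$ and $Q_{e^{-\theta}}$ is at most $1-c$.

We first observe $X$ on a grid with $p$ equal intervals and identify the step functions on it with the Euclidean space $\mathbb R^p$. The observation is $x=s+\lambda\xi$, with $\xi$ standard normal. The mean $s$ belongs to the polytope ${\cal C}$ of nondecreasing step functions with values in $[0,t]$. Let $\hat s$ be the projection of $x$ on ${\cal C}$, and $r=(x-\hat s)/\lambda$. As in \cite{MW}, we split $\mathbb R^p$ according to the face ${\cal F}$ whose relative interior contains $\hat s$. On the product of ${\cal F}$ and its normal cone, $(\hat s,r)$ has the density
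\[
(2\pi)^{-p/2}\lambda^{-\dim{\cal F}}\exp\Big\{-\frac{|\hat s-s|^2}{2\lambda^2}-\frac{\langle\hat s-s,r\rangle}\lambda-\frac{|r|^2}2\Big\}.
\]
So the Hellinger affinity of its laws for $\lambda=e^{\pm\theta}$ is the mean, for $\lambda=1$, of
\[
\exp\Big\{-\tfrac12(\cosh2\theta-1)|\hat s-s|^2-(\cosh\theta-1)\langle\hat s-s,r\rangle\Big\}.
\]
For $\lambda=1$ the numbers $|\hat s-s|^2$ and $\langle\hat s-s,r\rangle$ are nonnegative, and their sum is
\[
\langle\hat s-s,\xi\rangle\le2\max_{m\in{\cal C}}\big(\langle m-s,\xi\rangle-\tfrac12|m-s|^2\big).
\]
Maximizing level by level as in Section \ref{sP}, we bound the mean of this maximum by
\[
\int_0^t\Ex\sup_z\big(W_y-W_z-\tfrac12(z-y)^2\big)\,\dd y+o(1)\le Ct,\qquad p\to\infty .
\]
By Jensen's inequality the affinity is at least $e^{-C\theta^2t}=e^{-C}$. The generalized inverse of $\hat s$ is the maximizer of $yz-X_z$ over the grid, and it converges to $\tau$ in $L_1$ as $p\to\infty$. The total variation distance is lower semicontinuous under weak convergence, so the claim follows.

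By \eqref{w} the number $N_\mu(0,t)$ is a function of $\tau$. By Brownian scaling its law under $Q_\lambda$ is that of $N^\circ_{\mu/\lambda^2}(0,\lambda^{-2/3}t)$. Let $t\ge2d^2$. By Lemma \ref{L6} and Chebyshev's inequality, the claim forces the centers of the two laws to be within $C\sqrt t/d$ of each other. This means that
\[
\big|e^{-2\theta/3}\rho(\mu e^{-2\theta})-e^{2\theta/3}\rho(\mu e^{2\theta})\big|\le C\theta/d .
\]
Hence $\rho(\mu e^{-2\theta})-\rho(\mu e^{2\theta})\le C\theta/d$ for all $0<\theta\le1/(2d)$. Since $\mu=d^3/12$, this proves the lemma. \qed

\begin{lemma}\label{L8}
The limit $\sigma=\lim_{\mu\to\infty}\sigma(\mu)$ exists.
\end{lemma}

{\bf Proof.} Fix $R\ge1$. We use the notation of Proposition \ref{P1}(c), with $t=nd$, and put $\nu=d^3/(2n)$. Changing the penalty by $\pm\nu$ adds $\mp2k$ to $\Gamma_k$. As $\phi$ is 1-Lipschitz, every maximizer of $\Gamma_k+\phi(k-n)$ lies between $N^\circ_{\mu+\nu}(0,t)$ and $N^\circ_{\mu-\nu}(0,t)$, and so does $N$. Hence
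\[
0\le\max_k(\Gamma_k+\phi(k-n))-\max_k\Gamma_k-\phi(N-n)\le N^\circ_{\mu-\nu}(0,t)-N^\circ_{\mu+\nu}(0,t).
\]
By Lemmas \ref{L6} and \ref{L7} the right side has mean at most $C+Ct\nu d^{-4}\le C$, where $C$ does not depend on $R$ or $\phi$. So the upper and lower limits of $\Ex\phi(N-n)$, as $d\to\infty$, differ by at most $C$.

Take first $\phi(j)=j$, and then $\phi(j)=|j-j_R|$, where $j_R$ is a limit point of $\Ex N-n$. We find that the upper and lower limits of $\Ex|N-\rho(\mu)t|$ differ by at most $C$. By Lemma \ref{L6} this mean is $\sigma(\mu)\sqrt{2R/\pi}+o(\sqrt R)$ as $R\to\infty$, uniformly in $\mu$. We divide by $\sqrt R$ and let $R\to\infty$. \qed

Let now $\mu\to\infty$ and $\ell/d^2\to\infty$, and take any window containing $[0,\ell]$. For fixed real $u$ choose $\mu_u$ such that $\rho(\mu_u)=\rho(\mu)(1+u/\sqrt\ell)$, with $\mu_0=\mu$. Then $\mu_u/\mu\to1$, and Lemma \ref{L7} gives
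\begin{equation}\label{gap}
\mu_u-\mu_{u'}\ge c\,(u'-u)\,d^3/\sqrt\ell,\qquad u<u'.
\end{equation}
Put
\[
B_u(x)=\sqrt\ell\,\Big(\frac{N_{\mu_u}(0,x\ell)}{\rho(\mu)\ell}-x\Big),\qquad0\le x\le1 .
\]

\begin{proposition}\label{P2}
The process $B_0/\sigma$ converges in law to a standard Wiener process. For each $u$, $\sup_x|B_u(x)-B_0(x)-ux|\to0$ in probability.
\end{proposition}

{\bf Proof.} Let $R=\ell/d^2$. Up to a factor tending to 1, $B_u(x)-ux$ equals $(N_{\mu_u}(0,x\ell)-\rho(\mu_u)x\ell)/\sqrt R$. By Lemma \ref{L1}(ii) and \eqref{win}, the increments of $N_{\mu_u}(0,\cdot)$ on disjoint intervals differ from the independent variables $N^\circ_{\mu_u}$ by terms bounded in $L_4$. So Lemmas \ref{L6} and \ref{L8} give the finite-dimensional convergence.

Cut $[0,\ell]$ into equal blocks of length about $d^2$. Between block ends the increments of $B_u(x)-ux$ have $L_4$ norm at most $C|x-x'|^{1/2}$. Hence the linear interpolation of these values is tight, by Kolmogorov's criterion. Inside a block we use \eqref{win} to replace the window by this block. The error is bounded in $L_4$, because the supremum of $\Omega^6$ on the block has norm $O(\sqrt d)$. Then Lemma \ref{L1}(ii) and Proposition \ref{P1}(a) show that the oscillation of $B_u(x)-ux$ on the block has $L_4$ norm $O(R^{-1/2})$. The largest oscillation is thus $O_P(R^{-1/4})$. This proves tightness, with continuous limits.

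It remains to prove the second statement for fixed $x>0$. Apply \eqref{sum} to $[0,x\ell]$ with $q=\lfloor\sqrt R\rfloor$, for both penalties. On one part let $\eta=|N^\circ_{\mu_u}-N^\circ_\mu|$. The difference has a constant sign, so Lemma \ref{L6} gives $\Ex\eta=O(1)$ and $\Ex\eta^4=O(R)$. Therefore $\Ex\eta^2\le(\Ex\eta)^{2/3}(\Ex\eta^4)^{1/3}=O(R^{1/3})$. The sum of the $q$ differences has variance $O(R^{5/6})=o(R)$, and the mean of $B_u(x)-B_0(x)$ tends to $ux$ by Lemma \ref{L6}. \qed

\subsection{General signal versus linear}

We return to \eqref{obs}. Constants may now depend on $S$, $T$, $a$ and $b$. We change the time $t$ to $z=\varepsilon^{-2/3}\psi(t)$ and a level $h$ to $\varepsilon^{-2/3}\psi(S^{-1}(h))$, keeping the letters $\vartheta_i,h_i$. The staircases then go from 0 to $\ell=L\varepsilon^{-2/3}$. The window contains $[0,\ell]$ and has length $O(\ell)$.

Put $g(z)=\varepsilon^{-2/3}S(t)$. Then $g'=S'(t)^{1/3}$ is bounded and bounded away from zero, $g''=O(\ell^{-1})$ and $g'''=O(\ell^{-2})$. Also $\dd t=\varepsilon^{2/3}(g')^{-2}\dd z$. With a new Wiener process, which we extend to $\mathbb R$, and up to a term not depending on $M$, $\ln V$ equals
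\[
{\cal L}_g(M)=\sum_{i=0}^k\int_{\vartheta_i}^{\vartheta_{i+1}}\Big(r_i\,\dd W_z-\frac12r_i^2\,\dd z\Big),\qquad r_i(z)=\frac{g(h_i)-g(z)}{g'(z)} .
\]
Here $\vartheta_0=0$ and $\vartheta_{k+1}=\ell$. The integrals are oriented and are defined pathwise by integration by parts. Let ${\cal L}$ be the same functional with $\Delta_i(z)=h_i-z$ in place of $r_i$. It is the log-likelihood of the linear model.

Section \ref{sP} applies to both functionals. For ${\cal L}_g$, formula \eqref{w} holds in the level $g(h)$ and the time $\int(g')^{-2}\dd z$, which are uniformly bi-Lipschitz in $h$ and $z$. The bound \eqref{tau} holds for ${\cal L}_g$ too, because $|\int_y^u(g')^{-1}\dd W|$ is at most $C$ times the oscillation of $W$ between $y$ and $u$. Partitions into equal cells show that in both problems
\begin{equation}\label{eq}
\Phi_k\le C\ell^3/k^2 .
\end{equation}

\begin{lemma}\label{L9}
Let $d\to\infty$ and $\ell/d^2\to\infty$. Suppose that a random staircase $M$ with $k\le C\ell/d$ jumps maximizes ${\cal L}-\hat\mu k$ or ${\cal L}_g-\hat\mu k$ over all staircases, for some random $\hat\mu\in[0,Cd^3]$. Then ${\cal L}_g(M)-{\cal L}(M)=o_P(d^2)$.
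\end{lemma}

{\bf Proof.} Let a cell contain the point $z$ and have length $l\ge C\Omega(z)^2$. By \eqref{tau} its middle quarter has $\dd\tau$-mass at least $cl$. So by \eqref{w} halving the cell reduces the cost by at least $cl^3$. This gain cannot exceed $\hat\mu$. Hence any cell containing $z$ has length
\begin{equation}\label{cell}
l\le C\big(\hat\mu^{1/3}+\Omega(z)^2\big).
\end{equation}
If $\hat\mu\le1$, this gives $k\ge c\int_0^\ell\Omega^{-2}\ge c\ell^2/\int_0^\ell\Omega^2$. Since $k=o(\ell)$, the probability of this event tends to zero, and we may assume that $\hat\mu>1$. Then no cell is empty. By \eqref{crude} and \eqref{tau} an interval $[j,j+1]$ contains at most $C\Omega(j)$ levels. Therefore
\begin{equation}\label{om}
\sum_i\Omega(h_i)^p=O_P(\ell)\qquad\text{for every }p .
\end{equation}

Put $\lambda_i=d+\Omega(h_i)^2$. By \eqref{cell} and \eqref{tau}, both ends of the $i$-th step are within $C\lambda_i$ of $h_i$. So the oscillation of $W$ on this step is at most $C\omega_i$, where $\omega_i=\Omega(h_i)\lambda_i^{2/3}$. With $\kappa_i=(g''/g')(h_i)=O(\ell^{-1})$, Taylor's formula gives on the step
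\[
r_i-\Delta_i=O(\lambda_i^2/\ell),\qquad(r_i-\Delta_i)'=O(\lambda_i/\ell),\qquad
r_i^2-\Delta_i^2=\kappa_i\Delta_i^3+O(\lambda_i^4/\ell^2).
\]
Since $\Delta_i$ is linear, $|\int\Delta_i^3|\le C\lambda_i^2|\int\Delta_i|$. Thus the contribution of the step to $|{\cal L}_g-{\cal L}|$ is at most
\[
\frac{C\lambda_i^2}\ell\Big(\omega_i+\Big|\int\Delta_i\,\dd z\Big|\Big)+\frac{C\lambda_i^5}{\ell^2}.
\]
For the two end steps this is $O_P(d^4/\ell)$. For the other steps the derivative of the criterion in $h_i$ vanishes. This means that $\int\Delta_i\,\dd z=\int\dd W$, or that $\int(r_i/g')\,\dd z=\int(1/g')\,\dd W$. In both cases $|\int\Delta_i|\le C(\omega_i+\lambda_i^3/\ell)$.

Finally, $\lambda_i^2\omega_i\le C(d^{17/6}+\Omega(h_i)^{17})$, as we see by comparing $\Omega(h_i)$ with $d^{1/6}$. Summing over $i$ and using \eqref{om}, we get
\[
{\cal L}_g(M)-{\cal L}(M)=O_P\big(d^{11/6}+d^4/\ell\big)=o_P(d^2).
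\]
\qed

{\bf Proof of Theorem \ref{T1}.} Choose $\mu$ such that $\rho(\mu)\ell=K$. Then $d\sim\ell/K$, and the conditions on $K$ say that $d\to\infty$ and $\ell/d^2\to\infty$. Below, the numbers $N$ and the processes $B_u$ refer to the linear model with the present window.

Let $\tilde M$ be the pseudo-MLE, with levels $\tilde h_i$, and let $M$ maximize ${\cal L}$ among the staircases with $K$ jumps. By Lemma \ref{L1}(i) each of them is optimal in its own problem for some penalty. By \eqref{eq} with $k=\lfloor K/2\rfloor$, these penalties are at most $Cd^3$. Let $\hat\mu$ be the penalty of $M$. Lemma \ref{L9} gives
\[
{\cal L}(\tilde M)\ge{\cal L}_g(\tilde M)-o_P(d^2)\ge{\cal L}_g(M)-o_P(d^2)\ge{\cal L}(M)-o_P(d^2).
\]
So in the linear model the partition $(\tilde h_i)$ is $\hat\mu$-optimal up to $o_P(d^2)$.

Fix $\alpha>0$, and let $u$ be the least multiple of $\alpha$ exceeding $\alpha-B_0(1)$. Since $B_0(1)$ is tight, Proposition \ref{P2} applies to this random $u$. With probability tending to 1 we have $B_u(1)>0$, that is, $N_{\mu_u}(0,\ell)>K$. Then $\hat\mu\ge\mu_u$, by Lemma \ref{L1}(iii) for $M$. Now apply Lemma \ref{L1}(iii) to $(\tilde h_i)$ with $\mu'=\mu_{u+\alpha}$. By \eqref{gap}, uniformly in $i$,
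\[
i\le N_{\mu_{u+\alpha}}(0,\tilde h_i)+o_P(\sqrt\ell/d).
\]
With $\tilde x_i=\tilde h_i/\ell$ and Proposition \ref{P2}, this reads
\[
\sqrt\ell\,(i/K-\tilde x_i)\le B_0(\tilde x_i)-\tilde x_iB_0(1)+3\alpha+o_P(1).
\]
The greatest multiple of $\alpha$ below $-\alpha-B_0(1)$ gives in the same way the opposite inequality with $-3\alpha$. In particular $\max_i|\tilde x_i-i/K|\to0$ in probability. As $\alpha$ is arbitrary and the limit of $B_0$ is continuous,
\[
\frac{\tilde h_{i(x)}-x\ell}{\sqrt\ell}=-\big(B_0(x)-xB_0(1)\big)+o_P(1)\Longrightarrow\sigma W^0(x),
\]
where the remainder is uniform in $x$.

By \eqref{cell} and \eqref{tau}, the $i$-th jump time of $\tilde M$ differs from $\tilde h_i$ by at most $C(d+\sup_{[0,\ell]}\Omega^2)=o_P(\sqrt\ell)$. Since $\varepsilon^{2/3}\sqrt\ell=\varepsilon^{1/3}\sqrt L$, in the original time we have
\[
\varepsilon^{-1/3}\big(\psi(\hat\vartheta_{\varepsilon,i(x)})-Lx\big)\Longrightarrow\sigma\sqrt L\,W^0(x).
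\]
Inverting $\psi$, we obtain the theorem with the centering $t_x$.

It remains to locate the Kullback--Leibler minimizer, which maximizes ${\cal L}_g$ for $W=0$. By \eqref{eq} and \eqref{cell} its cells have lengths $l_i\le Cd$. In the original levels $\dd\tau=q(y)\,\dd y$, where $q=(S^{-1})'$ has two continuous derivatives, and $\varepsilon^{2/3}l_i$ is the integral of $q^{1/3}$ over the cell. Expanding at the midpoint, we find that the cost of a cell in ${\cal L}_g$ is $\frac1{24}l_i^3(1+O(l_i^2/\ell^2))$. Comparison with the equal cells of length $\bar l=\ell/K$ gives
\[
\sum_i(l_i-\bar l)^2(l_i+2\bar l)=\sum_il_i^3-K\bar l^{\,3}\le CKd^5/\ell^2 .
\]
By the Cauchy--Schwarz inequality $|h_i-i\bar l|\le Cd=o(\sqrt\ell)$. Without noise the $i$-th jump time lies in the $i$-th cell. Hence $\hat\vartheta_{i(x)}=t_x+o(\varepsilon^{1/3})$ uniformly in $x$. \qed

{\bf Proof of Theorem \ref{T2}.} The conditions on $\mu$ say again that $d\to\infty$ and $\ell/d^2\to\infty$. By \eqref{eq} with $k=\lceil\ell/d\rceil$, the maximizers of ${\cal L}_g-\mu k$ and of ${\cal L}-\mu k$ have at most $C\ell/d$ jumps. By Lemma \ref{L9} the levels of the first one are $\mu$-optimal up to $o_P(d^2)$ in the linear model. For any $\alpha>0$, Lemma \ref{L1}(iii) with $i=\hat K_\varepsilon$ and \eqref{gap} give
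\[
N_{\mu_{-\alpha}}(0,\ell)-o_P(\sqrt\ell/d)\le\hat K_\varepsilon\le N_{\mu_\alpha}(0,\ell)+o_P(\sqrt\ell/d).
\]
By Proposition \ref{P2}, $\sqrt\ell\,\big(\hat K_\varepsilon/(\rho(\mu)\ell)-1\big)=B_0(1)+o_P(1)\Longrightarrow{\cal N}(0,\sigma^2)$. \qed

\subsection{Discussion}

The condition $K\varepsilon^{1/3}\to\infty$ cannot be relaxed to $K\asymp\varepsilon^{-1/3}$. For a linear signal with $a=S(0)$ and $b=S(T)$, this is the setting of Proposition \ref{P1} with $k=n=K$. The errors are still $O_P(\varepsilon^{1/3})$. But the proof of part (a) shows that any limit law has tails at most $Ce^{-cx^4}$, so it is not a nondegenerate Gaussian law.

At the other end, $\varepsilon^{-2/3}$ is the order of the number of jumps of the unrestricted isotonic estimator \cite{Gr}, so the range of Theorem \ref{T1} reaches up to the order at which the restriction on $K$ stops acting. For $K\asymp\varepsilon^{-2/3}$ we expect a Brownian bridge with a constant depending on $\lim K\varepsilon^{2/3}$. We have not proved this: the bound in Lemma \ref{L9} is then no longer negligible.

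Lemma \ref{L8} defines $\sigma$ through a problem with no parameters, but we do not know a closed form for it. Monotonicity is used essentially in Lemmas \ref{L1} and \ref{L7}. Signals whose derivative changes sign, and step functions with unordered levels, remain to be studied.

\end{document}
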